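# Sharp Lower Bounds for the Fill of Robust Incomplete Factorizations With Anisotropic or Two-Phase Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $N$ be the number of unknowns when a diffusion problem is discretized by finite elements of a fixed degree $p$ on the uniform simplicial mesh of the square or the cube. We consider elementwise constant anisotropic coefficients ($p\ge1$), and two-valued scalar coefficients whose interfaces may cut the elements ($p\ge2$). For either class we prove that an incomplete Cholesky factorization whose condition number is bounded independently of the coefficient needs, in the worst case, at least $cN\log N$ nonzero entries in two dimensions and $cN^{4/3}$ in three. The ordering, the sparsity pattern and the entries may all depend on the coefficient. These orders are attained by complete factorization with nested dissection. The lower bounds also hold for the vertex factor alone in the two-level methods of Axelsson and Gustafsson ($p\ge2$).

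## 1. Introduction

Finite element equations are often solved by conjugate gradients with a preconditioner built from sparse triangular factors. Axelsson and Gustafsson [2] showed how to do this for elements of any degree. They factor two diagonal blocks approximately, and only the small block of vertex unknowns is ill conditioned. They reported similar behavior for discontinuous and anisotropic coefficients, and expected further gains in three dimensions. We ask how far such methods can be improved if the factors are chosen in the best possible way for each coefficient.

For scalar coefficients that are constant on each element, the answer is favorable. The stiffness matrix is then spectrally equivalent to a diagonally dominant matrix [4]. Every such matrix has an approximate Cholesky factor with $O(N)$ entries and a bounded condition number, whatever the size of the jumps [9].

We show that this fails when the coefficient may be anisotropic, or when $p\ge2$ and it may jump inside elements. A factorization that is robust in the coefficient then saves at most a constant factor of the storage for complete elimination. Lower bounds of the same orders are classical for *exact* elimination without cancellation [7], [11]. Their proofs use only the graph of the matrix, and by [9] no such proof can work for approximate factors.

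Our proof rests on two facts:

(i) on a uniform mesh, the coefficient can be chosen so that the functions of low energy satisfy a generic system of local linear equations;

(ii) if the Green function of that system decays rapidly, then a good triangular factor must have many long columns. In the plane this happens on each of about $\log N$ length scales.

We state the result in Section 3, prove (ii) in Sections 4 and 5, and prove (i) in Section 6.

## 2. Preliminaries

Let $d\in\{2,3\}$ and consider

$$-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega=(0,1)^d,\qquad u=0\ \text{ on }\partial\Omega. \tag{2.1}$$

The domain is divided into cubes of side $h=1/n$. Each cube is divided into the $d!$ simplices obtained from $\Delta=\{1\ge x_1\ge\dots\ge x_d\ge0\}$ by permuting the coordinates. We rescale so that the mesh cubes have side one. We use continuous piecewise polynomials of degree at most $p$ and denote the stiffness matrix by $\mathcal A$. Its order is $N=(pn-1)^d$.

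We assume the following of the basis.

- On each element, the nonzero restrictions of the basis functions are linearly independent.
- The values at the interior vertices are among the unknowns.
- Each basis function is supported in the elements around one vertex and is a translate of a member of a fixed finite list.

The nodal basis has these properties, and so do the two-level bases of [2] for $p\ge2$.

In the *tensor class*, $p\ge1$ and $a$ is a constant symmetric positive definite matrix on each element. In the *two-phase class*, $p\ge2$ and $a$ is a scalar taking two positive values, with polyhedral interfaces that may cut the elements. The *contrast* $\rho$ is the ratio of the largest to the smallest eigenvalue of $a$ over $\Omega$.

We shall also use auxiliary grids $\{1,\dots,s\}^d$, whose points we call *cells*. For a set $R$ of cells, $\partial R$ is the set of grid edges joining $R$ to its complement $R^c$. The edge-isoperimetric inequality [3] gives

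$$\min(|R|,|R^c|)\le|\partial R|^{d/(d-1)},\qquad \min(|R|,|R^c|)\le s|\partial R|. \tag{2.2}$$

The letters $c,C$ denote positive constants depending only on $p$ and $d$.

## 3. Preconditioning by Incomplete Factorization

By a *factor* we mean a nonsingular matrix $L$ that is triangular after some symmetric permutation. Its number of nonzero entries is $\operatorname{nnz}(L)$. For a set $I$ of unknowns, $S_I$ is the Schur complement of $\mathcal A$ that remains when all other unknowns are eliminated. We write $\kappa$ for the spectral condition number and put

$$\omega(M)=\log M\quad(d=2),\qquad \omega(M)=M^{1/3}\quad(d=3).$$

**Theorem 3.1.** *Fix $d$, $p$, the list of basis functions and one of the two coefficient classes. There are $c>0$ and $M_0$ such that for each $M\ge M_0$ there is a number $\rho_0(M)$ with the following property. On every mesh with $N\ge M$, and for every $\rho\ge\rho_0(M)$, the class contains a coefficient of contrast $\rho$ for which*

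$$\operatorname{nnz}(L)\le cN\omega(M)\quad\Longrightarrow\quad \kappa\big((LL^t)^{-1}S_I\big)>\rho^{1/M}. \tag{3.1}$$

*This holds for every set $I$ containing the vertex unknowns and every factor $L$.*

The proof is completed in Section 6. We first record three consequences and the contrasting positive result.

*Case (i): $I$ contains all unknowns and $M=N$.* With at most $cN\omega(N)$ entries, the best attainable condition number is unbounded over the class, even on a fixed mesh. With $CN\omega(N)$ entries, nested dissection gives $LL^t=\mathcal A$; see [5], [11]. The least fill that permits a bound independent of the coefficient therefore has the exact order

$$N\log N\quad(d=2),\qquad N^{4/3}\quad(d=3).$$

*Case (ii): at most $F$ entries per unknown on average.* Choose $M\ge M_0$ with $c\omega(M)\ge F$. Then the worst condition number grows at least like a positive power of $\rho$ on all sufficiently fine meshes. Neither the power nor the threshold $\rho_0$ depends on $h$.

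*Case (iii): two-level methods, $p\ge2$.* Number the vertex unknowns last. In the block notation of [2], the diagonal and full block preconditioners are

$$\begin{bmatrix}\tilde B&0\\0&L_1L_1^t\end{bmatrix},\qquad \begin{bmatrix}\tilde B&C^t\\C&L_1L_1^t+C\tilde B^{-1}C^t\end{bmatrix}.$$

Both have the vertex Schur complement $L_1L_1^t$. Inequalities between positive definite matrices pass to their Schur complements. Thus (3.1), with $L=L_1$, bounds the condition numbers of both methods from below. This is true for every positive definite $\tilde B$, including the exact block, and also after static condensation.

*Case (iv): the remaining scalar coefficients.* Suppose that $a$ is scalar and either elementwise constant or used with $p=1$. In the nodal basis, each element matrix is a multiple of one of finitely many matrices whose null space consists of the constants. It is therefore equivalent to a multiple of the Laplacian of a complete graph. Hence $\mathcal A$ is equivalent, with constants depending only on $p$ and $d$, to a nonsingular symmetric diagonally dominant $M$-matrix. By [9], every such matrix has a factor with $O(N)$ entries and condition number $O(1)$. So the theorem does not extend to these coefficients.

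## 4. A Linear Network on a Grid

Let $m$ be a sufficiently large power of two and let $\Gamma=\{1,\dots,m\}^d$. Put

$$k=\lfloor m^{1/10}\rfloor,\ \ j=m^{3/2}\quad(d=2);\qquad k=2^{-37}m^2,\ \ j=m^4\quad(d=3). \tag{4.1}$$

Fix a set $Z_0$ of $k$ *source cells* lying on $k$ different grid lines parallel to the first axis. Let $\eta>0$ be small and put $\varepsilon=\eta^j$.

We write $X\lesssim Y$ if $X\le\text{const}\cdot Y$ for all sufficiently small $\eta$. The constant and the threshold for $\eta$ may depend on $m$, $p$ and the list of basis functions, but not on $h$ or the factor. For fixed $m$ only finitely many sets and orderings occur below, so the estimates are uniform in these choices.

An *arc* is an ordered pair (tail, head) of adjacent cells. For a set $P$ of cells, $\operatorname{in}(P)$ consists of the arcs with head in $P$, and $\operatorname{out}(P)$ of the arcs with tail in $P$. Define a matrix $H$, indexed by arcs, as follows. If $e$ ends where $f$ begins, then $H_{fe}\in(1,2)$, and these numbers are algebraically independent over $\mathbf Q$. All other entries vanish. Put

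$$G=(\mathrm{Id}-\eta H)^{-1}=\sum_{s\ge0}\eta^sH^s .$$

We write $G[P,Z]$ for the submatrix with rows $\operatorname{in}(P)$ and columns $\operatorname{out}(Z)$.

A *relation on $P$* is a vector $y=G^tv$ with $v$ supported in $\operatorname{in}(P)$. It vanishes on $\operatorname{out}(Z)$ exactly when $v$ annihilates the columns of $G[P,Z]$. Its *base* is the set of tails of the arcs in its support. We call it *small* if its base has at most $m^d/8$ cells.

A *path* is a nonempty sequence of distinct consecutive arcs. Paths are *disjoint* if they share no arc. Let $\nu(P,Z)$ be the largest number of disjoint paths from $Z$ to $P$. By Menger's theorem, some set $X$ of $\nu(P,Z)$ arcs meets all paths from $Z$ to $P$. Let $R$ be the set of cells from which some path to $P$ avoids $X$. Then

$$R\cap Z=\emptyset,\quad\text{and every arc entering $R$ from outside belongs to }X. \tag{4.2}$$

In particular, $|\partial R|\le\nu(P,Z)$. The next lemma is a form of the classical connection between minors and disjoint paths; compare [10].

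**Lemma 4.1.** (i) *If there are $\nu$ disjoint paths from $Z$ to $P$ with at most $\Lambda$ arcs in all, then $G[P,Z]$ has a minor of order $\nu$ and modulus $\gtrsim\eta^\Lambda$.*

(ii) *The rank of $G[P,Z]$ is $\nu(P,Z)$. Every relation on $P$ that vanishes on $\operatorname{out}(Z)$ has its base in $R$.*

*Proof.* Take the minor whose rows are the last arcs of the paths and whose columns are the first arcs. Its Taylor coefficients in $\eta$ are integer polynomials in the entries of $H$. Substitute 1 for the entries joining consecutive arcs of a path and 0 for the others. The minor becomes $\pm\eta^s$ with $s\le\Lambda$. Its coefficient of $\eta^s$ is thus a nonzero polynomial, and (i) follows from algebraic independence.

Let $e$ be an arc with tail outside $R$. Every walk from $e$ to $\operatorname{in}(P)$ meets $X$. Splitting the walks at their last arc in $X$, we obtain

$$G_{\operatorname{in}(P),e}=G'G_{X,e}$$

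with a matrix $G'$ independent of $e$. This applies to all $e\in\operatorname{out}(Z)$. Together with (i), it shows that both $G[P,Z]$ and $G_{X,\operatorname{out}(Z)}$ have rank $|X|$. Hence $v^tG[P,Z]=0$ implies $v^tG'=0$. Then $(G^tv)_e=0$ whenever the tail of $e$ is outside $R$. □

**Lemma 4.2.** *Let $2d|P|<k/2$ and $\nu=\nu(P,Z_0)$, and let $R$ be as above with $Z=Z_0$. Then $|R|\le\nu^{d/(d-1)}\le m^d/8$. If $d=2$, then $R$ meets at most $\nu$ rows and $\nu$ columns. There are $\nu$ disjoint paths from $Z_0$ to $P$ with at most $J$ arcs in all, where $J=Ckm$ for $d=2$ and $J=6m^3$ for $d=3$.*

*Proof.* We have $\nu\le2d|P|<k/2$. Each of the $k$ lines through the source cells either misses $R$ or contains an edge of $\partial R$. Thus $|R^c|\ge(k-\nu)m>\nu m$, and (2.2) gives the bound for $|R|$. For $d=3$ the last assertion is trivial, since there are at most $6m^3$ arcs.

Let $d=2$. Then $|R|\le\nu^2<m$, so every row or column that meets $R$ contains an edge of $\partial R$. This gives the second assertion.

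Choose the $\nu$ paths with the fewest arcs in all. If two opposite arcs occur, one of them is first or last in its path. Otherwise we could delete both and reconnect. So at most $2\nu$ edges are used in both directions.

Fix one path, and call an arc *free* if the other paths do not use it. For any set $V$ of cells, the other paths leave $V$ at most $\nu$ more times than they enter it, and they cross $\partial V$ at most $|\partial V|+2\nu$ times. Hence at least $(|\partial V|-3\nu)/2$ free arcs leave $V$.

Let $V_i$ be the set of cells reached from the start of the fixed path by at most $i$ free arcs. Put $g_i=\min(|V_i|,|V_i^c|)$. Without its last arc, the fixed path is a shortest free route. Until its end is reached we therefore have

$$|V_{i+1}|-|V_i|\ge\max\{1,(\sqrt{g_i}-3\nu)/8\}.$$

There are $O(\nu^2)$ steps with $g_i<36\nu^2$. Among the other steps, $O(2^{l/2})$ have $2^l\le g_i<2^{l+1}$. Summing over $l$, we find that the path has at most $C(\nu^2+m)\le Cm$ arcs. □

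We next look for additional sources that small relations cannot detect. The selection below is a discrete version of Frostman's construction, and the final count follows the idea of the boxing inequality [6].

**Lemma 4.3.** *Let $Q\subset\Gamma$ be a cube whose side $r\ge2^{13}$ is a power of two, and put $\mu=(2^{-13}r)^{d-1}$. Order the cells of $Q$ arbitrarily. There are an initial segment $P_*$, a subset $P_0\subset P_*$ with $\pi:=|P_0|\ge2^{-d}\mu$, and a set $Z$ in the concentric cube of side $r/2$, such that*

(i) *every small relation on $P_*$ vanishes on $\operatorname{out}(Z)$;*

(ii) *there are at least $|\operatorname{in}(P_0)|-\pi/2$ disjoint paths from $Z$ to $P_0$, with at most $\Lambda=2d(2r)^d$ arcs in all.*

*Proof.* Give each dyadic subcube of $Q$ of side $s\ge512$ the capacity $(s/512)^{d-1}$. Scan the cells in order, selecting a cell if none of these cubes containing it is yet filled to capacity. Every scanned cell then lies in a full cube, and the maximal full cubes are disjoint. If they covered $Q$, at least $(r/512)^{d-1}$ cells would have been selected. We may therefore stop when $\mu$ cells have been selected. Let $P_*$ consist of the scanned cells. It is covered by disjoint cubes whose sides satisfy

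$$\sum s^{d-1}=(r/16)^{d-1},\qquad \sum s^d\le(r/16)^d. \tag{4.3}$$

Take two small relations on $P_*$, and a linear combination $y$ whose support is the union of their supports. Let $Z_1$ consist of the cells outside both the base of $y$ and the cubes in (4.3). Then $|Z_1|>m^d/2$. The arcs entering those cubes meet every path from $Z_1$ to $P_*$, so $\nu(P_*,Z_1)\le2d(r/16)^{d-1}$. By Lemma 4.1(ii), (4.2) and (2.2), the base of $y$ has at most

$$(2d)^{d/(d-1)}(r/16)^d\le r^d/16$$

cells. In particular, $y$ is again small. Repeating this argument, we see that the bases of all small relations on $P_*$ together contain at most $r^d/16$ cells. Remove these cells from the concentric cube to obtain $Z$. Then (i) holds and $|Z|\ge r^d/16$.

Call the dyadic cubes of side 512 *blocks*. Each contains at most one selected cell. Sort the blocks into $2^d$ classes by the parities of their coordinates, and let $P_0$ consist of the selected cells in the most populous class. For $x\in P_0$, choose a cube $D_x\subset\Gamma$ of side 514 containing the block of $x$ and all cells adjacent to it. These cubes are disjoint. They lie, together with $Q$, in a cube $Q'\subset\Gamma$ of side at most $2r$.

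Apply Menger's theorem to the paths from $Z$ to $P_0$ within $Q'$. We obtain $X$ and $R$ satisfying (4.2) within $Q'$, with $|X|\le2d\pi$. Since $Q'$ has at most $\Lambda$ arcs, it remains to prove that $|X|\ge|\operatorname{in}(P_0)|-\pi/2$.

Within $D_x$ there are $|\operatorname{in}(x)|$ disjoint paths ending at $x$, each of length at least 256. Indeed, let $b_i$ be the signed $i$th coordinate vector pointing from $x$ to the farther side of its block. Use the rays from $x$ in the directions $b_i$. Whenever $x-b_i\in\Gamma$, use also the step to $x-b_i$ followed by the ray in the direction $b_{i+1}$, with indices modulo $d$. Reverse all these paths.

Call $x$ *deficient* if $D_x$ contains fewer than $|\operatorname{in}(x)|$ arcs of $X$. In that case one of these paths avoids $X$, so $|R\cap D_x|\ge256$. Fewer than $2d$ edges of $\partial R$ lie in $D_x$. By (2.2), $R$ then contains all but at most 11 cells of $D_x$.

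The density of $R$ thus exceeds $15/16$ in the block of a deficient $x$. In $Q$ it is at most $15/16$, because $R\cap Z=\emptyset$. Take the smallest dyadic cube containing the block in which the density is at most $15/16$, and let $s$ be its side. The density there is at least $2^{-d}\cdot15/16\ge1/16$. By (2.2), this cube contains at least $s^{d-1}/16$ edges of $\partial R$. It contains at most $(s/512)^{d-1}$ cells of $P_0$.

Summing over the maximal cubes obtained in this way, we find at most $16\cdot512^{1-d}|X|$ deficient cells. Consequently

$$|X|\ge|\operatorname{in}(P_0)|-64d^2\,512^{1-d}\pi\ge|\operatorname{in}(P_0)|-\pi/2.\qquad\square$$

## 5. The Fill of Triangular Matrices

Let $\Phi=\Phi(\eta)$ be a matrix of fixed size whose columns are indexed by the arcs. We assume that each row $\varphi_i$ is attached to a cell $x(i)$ independent of $\eta$, that every cell has at least one row, and that

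$$\operatorname{supp}\varphi_i\subset\operatorname{in}(x(i)),\qquad \eta^p\lesssim|\varphi_i|\lesssim1. \tag{5.1}$$

In Section 6 the rows will be finite element unknowns.

**Theorem 5.1.** *Let $m$ be sufficiently large, depending on $p$. Number the rows of $\Phi$ in any order, and let $U$ be upper triangular with*

$$|U_{il}|\le1,\qquad|\det U|\ge\varepsilon^{18k},\qquad\|U^t\Phi\,G[\Gamma,Z_0]\|\lesssim\varepsilon. \tag{5.2}$$

*Then, for sufficiently small $\eta$, we have $\operatorname{nnz}(U)\ge cm^2\log m$ if $d=2$, and $\operatorname{nnz}(U)\ge cm^4$ if $d=3$.*

*Proof.* If $d=3$, take $Q=\Gamma$, $r=m$ and $F=k/12$. If $d=2$, take any square $Q\subset\Gamma$ whose side $r$ is a power of two in $[2^{13},k]$, and put $F=r/16$. Call a column of $U$ *short* if it has fewer than $F$ nonzero entries, and *long* otherwise.

Order the cells of $Q$ by their first rows, and apply Lemma 4.3. Let $t$ be the first row of the last cell of $P_*$. Then $P_*$ consists exactly of the cells of $Q$ having a row numbered at most $t$. Let $I_0\subset\{1,\dots,t\}$ be the set of first rows of the cells of $P_0$. We use the test vectors

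$$u=\Phi\,G[\Gamma,Z]\zeta .$$

*Many test vectors are visible on $I_0$.* By Lemmas 4.3(ii) and 4.1(i), $G[P_0,Z]$ has a minor of order at least $|\operatorname{in}(P_0)|-\pi/2$ and modulus $\gtrsim\eta^\Lambda$. All its singular values are $\lesssim1$. Hence more than $|\operatorname{in}(P_0)|-3\pi/4$ of them are $\gtrsim\eta^{4\Lambda/\pi}$.

The $\pi$ rows $\varphi_i$, $i\in I_0$, have disjoint supports in $\operatorname{in}(P_0)$. Their span therefore meets the corresponding left singular subspace in dimension greater than $\pi/4$. Let $\mathcal U$ consist of the preimages of least norm of the vectors in this intersection. Since $4\Lambda/\pi\le Cr$, (5.1) gives an integer $C_1=C_1(p)\ge1$ such that

$$\dim\mathcal U>2^{-d-2}\mu,\qquad |u_{I_0}|\gtrsim\eta^{C_1r}|\zeta|\quad(\zeta\in\mathcal U). \tag{5.3}$$

By (4.1), we may take $m$ so large that $j\ge4(J+C_1r)$.

*Short columns nearly annihilate the test vectors.* Let column $i\le t$ be short, and let $P$ be the set of cells attached to its nonzero entries. Lemma 4.2 applies to $P$. Since $U$ is upper triangular, $P\cap Q\subset P_*$.

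We claim that every relation $y$ on $P$ that vanishes on $\operatorname{out}(Z_0)$ also vanishes on $\operatorname{out}(Z)$. Such a relation is small by Lemmas 4.1 and 4.2. For $d=3$ we have $P\subset P_*$, so the claim follows from Lemma 4.3(i).

For $d=2$, suppose that the base of $y$ contains some $z\in Z$. Let $R$ be the set in Lemma 4.2, and let $R'$ be its connected component containing $z$. Since $R$ meets fewer than $r/4$ rows and fewer than $r/4$ columns, $R'$ and its neighbors lie in $Q$. Let $y'$ be the restriction of $y$ to $\operatorname{out}(R')$.

The entry of $(\mathrm{Id}-\eta H)^ty$ at an arc involves only values of $y$ on arcs leaving its two endpoints. Thus $(\mathrm{Id}-\eta H)^ty'$ agrees with $(\mathrm{Id}-\eta H)^ty$ on arcs having an endpoint in $R'$, and vanishes elsewhere. It follows that $y'$ is a small relation on $P\cap Q\subset P_*$. This contradicts Lemma 4.3(i) and proves the claim.

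The claim says that the columns of $G[P,Z]$ lie in the range of $G[P,Z_0]$. By Lemmas 4.1 and 4.2, the latter matrix has a minor of order equal to its rank and of modulus $\gtrsim\eta^J$. Cramer's rule gives $G[P,Z]=G[P,Z_0]Y$ with $\|Y\|\lesssim\eta^{-J}$. The $i$th row of $U^t\Phi$ is supported in $\operatorname{in}(P)$, so (5.2) yields

$$|(U^tu)_i|\lesssim\eta^{j-J}|\zeta|\qquad\text{for every short column }i\le t. \tag{5.4}$$

*The case $d=3$.* Here $\dim\mathcal U>64k$. Suppose that at most $32k$ columns are long. On a subspace of $\mathcal U$ of dimension at least $32k$, the vector $u$ is orthogonal to all long columns. Let $U_t$ be the leading $t\times t$ block of $U$. For $\zeta$ in that subspace, (5.3) and (5.4) give

$$|(U_t)^tu_{\{1,\dots,t\}}|\lesssim\varepsilon^{3/4}|u_{\{1,\dots,t\}}|.$$

So $U_t$ has at least $32k$ singular values $\lesssim\varepsilon^{3/4}$, and $|\det U|\le|\det U_t|\lesssim\varepsilon^{24k}$. This contradicts (5.2) for small $\eta$. Hence $\operatorname{nnz}(U)\ge32kF\ge cm^4$.

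*The case $d=2$.* Put $D=C_1r+2$, and let $Q^+$ be $Q$ enlarged by $D$ cells on every side. We can place at least $cm^2/r^2\ge cm^{9/5}$ disjoint squares $Q^+$ in $\Gamma$. Call such a square *good* if

$$\prod_{x(i)\in Q^+}|U_{ii}|\ge\eta .$$

By (5.2), at most $18kj\le18m^{8/5}$ squares are not good. Thus at least half of them are good when $m$ is large.

In a good square, divide the indices $i\le t$ with $x(i)\in Q^+$ into the set $E$ of those with long columns and the set $K$ of those with short columns. Suppose that $|E|\le\mu/16$. By (5.3) there is a unit vector $\zeta\in\mathcal U$ with $u_E=0$.

The series for $G$ gives $|u_i|\lesssim\eta^D$ whenever $x(i)\notin Q^+$. Since $j-J\ge D$ and $U$ is triangular, (5.4) now implies

$$|(U_{KK})^tu_K|\lesssim\eta^D .$$

The entries of $U_{KK}$ are bounded by one, and its determinant has modulus at least $\eta$. Therefore $|u_K|\lesssim\eta^{D-1}=\eta^{C_1r+1}$. As $I_0\subset E\cup K$, this contradicts (5.3) for small $\eta$.

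Every good square thus accounts for more than $\mu/16=2^{-17}r$ long columns. Hence

$$\#\{\text{columns with at least }r/16\text{ nonzero entries}\}\ge cm^2/r. \tag{5.5}$$

Multiply (5.5) by $r$ and sum over the powers of two in $[2^{13},k]$. A column with $s$ entries contributes at most $32s$ to the left side. The right side is at least $cm^2\log m$. □

## 6. Construction of the Examples

We now realize the network by a diffusion coefficient.

*The Circuit.* A *wire* carries a real value and may branch. For $0\le\tau<1$, a *$\tau$-gate* joins three wires and imposes

$$w''=(1-\tau)w+\tau w'. \tag{6.1}$$

Take a wire with value $\xi_e$ for each arc $e$, and a ground wire with value $g$ that runs along all edges of $\Gamma$. For each arc $f\notin\operatorname{out}(Z_0)$, put $\beta=\sum_eH_{fe}$. At the tail of $f$, form the weighted mean $w'=\beta^{-1}\sum_eH_{fe}\xi_e$ with at most $2d-1$ gates. One more gate imposes

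$$\xi_f=(1-\eta\beta)g+\eta\beta w'. \tag{6.2}$$

The solutions with $g=0$ correspond to the vectors $\xi$ in the range of $G[\Gamma,Z_0]$. For $\eta=0$, the space of all solutions has dimension at most $2dk+1$.

In the plane we remove crossings by the linear analogue of the usual Boolean crossover [12]. Cut the two wires, and let the four ends carry $w_1,\dots,w_4$ in cyclic order. Insert a central wire $w_0$ and three gates imposing

$$w_0=\tfrac12(w_1+w_2)=\tfrac12(w_2+w_3)=\tfrac12(w_3+w_4).$$

This can be drawn without crossings. It is equivalent to $w_1=w_3$, $w_2=w_4$ and the definition of $w_0$.

*Wires and Gates on the Mesh.* A wire becomes a connected union of closed elements, and different wires are disjoint. A gate becomes a set of elements that touches its three wires only at the vertices specified below and touches no other wire or gate. The elements of wires and gates are called *active*. We take $a=\varepsilon^2\mathrm{Id}+a_0$, where $a_0$ is positive semidefinite and vanishes on inactive elements. For $d=3$, a missing third coordinate of a point is zero.

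*The Tensor Class.* On wires put $a_0=\mathrm{Id}$. A gate is the box $[-1,0]\times[0,3p+3]$, multiplied by $[0,1]$ if $d=3$. The wire $w$ touches it at the $p$ vertices $z_i=(0,3i)$, $1\le i\le p$, through the simplices $z_i+\Delta$. The wires $w'$ and $w''$ touch it at $z'=(-1,3)$ and $z''=(-1,6)$, through $z'-\Delta$ and $z''-\Delta$. Put

$$\ell=x_2+(3+\sigma)x_1,\qquad \sigma=\frac{3p\tau}{1-\tau},\qquad q(s)=\prod_{i=1}^p(3i-s).$$

On the gate, let $a_0$ be the orthogonal projection onto $(\nabla\ell)^\perp$.

A function of zero $a_0$-energy is constant on each wire and is a polynomial in $\ell$ on each element of the gate. Since $\ell$ is not constant on any face of codimension one, it is the same polynomial throughout the gate. Its values at the $z_i$ agree, so it lies in $\operatorname{span}\{1,q(\ell)\}$. Finally,

$$\frac{q(\ell(z''))}{q(\ell(z'))}=\frac{q(3-\sigma)}{q(-\sigma)}=\frac{\sigma}{3p+\sigma}=\tau,$$

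which gives (6.1). The contrast is $\rho=1+\varepsilon^{-2}$.

*The Two-Phase Class.* A gate is the simplex $\Delta$. Its wires touch it at $(0,0)$, $z'=(1,0)$ and $z''=(1,1)$, each through the mesh cube diagonally opposite to $[0,1]^d$ at that vertex.

Fix a polynomial $q$ of degree $p$ with $q(0)=0$ and $q(1)=1$, whose derivative has $p-1$ distinct zeros $s_i\in(0,1)$. Such a polynomial is obtained by integrating $\prod(s-s_i)$ for small $s_i$ and normalizing. Put $\ell=x_1+(\sigma-1)x_2$, where $q(\sigma)=\tau$. For the gates (6.2) choose the root $\sigma$ that tends to zero with $\eta$; this is possible because $q'(0)\ne0$.

Set $a=\varepsilon^{-1}$ in the layers $|\ell-s_i|\le\varepsilon$ of the gate. In each element of a wire use $p$ such layers, around distinct interior levels of one barycentric coordinate. Elsewhere set $a=\varepsilon^2$. The contrast is $\rho=\varepsilon^{-3}$.

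As $\eta\to0$, the $a_0$-energy of an active element tends to a positive multiple of the integral of $|\nabla u|^2$ over the midplanes of its layers. The components of $\nabla u$ have degree at most $p-1$. In a wire the limit therefore vanishes only for constants. In a gate it vanishes only if $\nabla u=q'(\ell)b$ with a constant vector $b$. Symmetry of the Hessian forces $b$ to be parallel to $\nabla\ell$, since $p\ge2$. The null space is again $\operatorname{span}\{1,q(\ell)\}$, which gives (6.1). For $\eta>0$ the energy of $q(\ell)$ is $\lesssim\varepsilon^2$, because its gradient is $\lesssim\varepsilon$ in the layers.

*The Layout.* Apart from the parameters $\tau$, only finitely many types of cell circuit occur, and their number is independent of $m$. Draw each type in a cube, with fixed positions for the wires passing to neighboring cubes. A wire leaving a source cell is drawn only in the cube of its head. After a sufficiently large magnification, depending only on $p$ and $d$, the wires and gates can be replaced by the sets of elements above. In the plane both cyclic orders at a gate are available, since the mesh is symmetric in $x_1$ and $x_2$.

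The whole circuit thus fits in a cubical *tile* of side $bm$, where $b=b(p,d)$ is an integer, with an inactive margin of width two.

Call an unknown *active* if its basis function is nonzero on some active element. The active unknowns are determined by the restriction of the function to the active elements. We need two properties of a tile.

(a) *The matrix of the $a_0$-energy on the active unknowns is $\lesssim1$ in norm, and all but $2dk+1$ of its eigenvalues are $\gtrsim1$.* Indeed, it converges as $\eta\to0$, and the null vectors of the limit correspond to the solutions of the circuit for $\eta=0$.

(b) *There is a matrix $\Phi$, whose nonzero rows satisfy the assumptions of Section 5, such that the function with coefficient vector $\Phi\xi$ has $a$-energy $\lesssim\varepsilon^2|\xi|^2$ whenever $\xi$ is in the range of $G[\Gamma,Z_0]$. Every cell has a nonzero row belonging to a vertex unknown.*

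To prove (b), take the circuit solution determined by $\xi$ and $g=0$. Use its values on the wires and the matching member of $\operatorname{span}\{1,q(\ell)\}$ on each gate. This determines the active unknowns of the tile; set all other unknowns to zero. The energy bound follows from the construction.

Within the cube of a cell $x$, these values depend linearly on the $\xi_e$ with $e\in\operatorname{in}(x)$. This defines the rows of $\Phi$ and their cells. Outside the gates (6.2) the rows are affine in $\eta$. In such a gate the function is $w'q(\ell)/q(\ell(z'))$. Each coefficient of $q(\ell)$ in the basis is a polynomial in $\sigma$ of degree at most $p$, and $|\sigma|$ is comparable to $\eta$. Hence every row either vanishes identically or satisfies (5.1). A mesh vertex of an incoming wire supplies the required vertex row.

*Proof of Theorem 3.1.* Let $m$ be the largest power of two with $(2pbm)^d\le M$. Take $M_0$ large enough for Theorem 5.1. Place $T=\lfloor n/(bm)\rfloor^d$ tiles in the domain and leave all remaining elements inactive. Then

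$$N\le MT,\qquad M\le Cm^d. \tag{6.3}$$

Every sufficiently large contrast is obtained from a small $\eta$, and $\rho\le\varepsilon^{-3}$ in both classes. Write $\mathcal A=\varepsilon^2\mathcal A_1+\mathcal A_0$, where $\mathcal A_1$ is the stiffness matrix of the Laplacian. Below, $c_0$ denotes positive numbers independent of $h$ and $\eta$.

We first note that $\|\mathcal A_1\|\lesssim1$ and $\det\mathcal A_1\ge c_0^N$. For the latter bound, write each unknown of a function $u$ as $\alpha_i=\lambda_i(u)$, where $\lambda_i$ is a linear functional on the polynomials of one element. Choose a vertex $z_i$ of that element. For a vertex unknown, use point evaluation and let $z_i$ be the preceding vertex in the $x_1$ direction. Then $|\alpha_i-\lambda_i(1)u(z_i)|^2$ is bounded by a constant times the Dirichlet integral over the element. Summation gives $|E\alpha|^2\lesssim\alpha^t\mathcal A_1\alpha$, where $E$ is unit triangular in a suitable order. The determinant bound follows.

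Let $N_a$ be the number of active unknowns. By (a), at least $N_a-(2dk+1)T$ eigenvalues of $\mathcal A_1^{-1}\mathcal A_0$ are $\gtrsim1$. Therefore

$$\det\mathcal A=\det\mathcal A_1\,\det(\varepsilon^2\mathrm{Id}+\mathcal A_1^{-1}\mathcal A_0)\ge c_0^N\varepsilon^{2(N-N_a)+2(2dk+1)T}.$$

Multiply the inactive basis functions by $\varepsilon^{-1}$. The resulting stiffness matrix has norm $\lesssim1$, and we divide it by a constant so that its norm is at most one. The corresponding scaling of $L$ changes neither its pattern nor the condition number in (3.1). Let $S$ be the Schur complement of the scaled matrix on $I$. Since the eliminated block has determinant at most one,

$$S\le\mathrm{Id},\qquad\det S\ge c_0^N\varepsilon^{2(2dk+1)T}.$$

Suppose that $L$ achieves a condition number $\kappa\le\rho^{1/M}$. After scaling and renumbering we obtain an upper triangular matrix $\hat U$ with

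$$\kappa^{-1}S\le\hat U\hat U^t\le S,\qquad\operatorname{nnz}(\hat U)=\operatorname{nnz}(L).$$

Its entries have modulus at most one. By (6.3), $\kappa^{-N}\ge\varepsilon^{3T}$. Also $c_0^N\ge\varepsilon^T$ for small $\eta$, uniformly in $h$. Hence

$$|\det\hat U|^2\ge\varepsilon^{(4dk+6)T}\ge\varepsilon^{18kT}.$$

For each tile, take the principal submatrix $U$ of $\hat U$ on those unknowns in $I$ whose rows of $\Phi$ are nonzero. Fewer than half of the tiles have $|\det U|<\varepsilon^{18k}$. Fewer than half have $\operatorname{nnz}(U)>2\operatorname{nnz}(L)/T$. Choose a tile with neither property, and retain only the corresponding rows of $\Phi$. Every cell still has a row, because $I$ contains the vertex unknowns.

Let $u=\Phi\xi$ with $\xi$ as in (b), extended by zero to $I$. The Schur complement minimizes the energy over the eliminated unknowns, so

$$|U^t\Phi\xi|^2\le|\hat U^tu|^2\le u^tSu\lesssim\varepsilon^2|\xi|^2.$$

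Thus (5.2) holds. For fixed $m$ there are only finitely many possible families $\Phi$, so the threshold for $\eta$ in Theorem 5.1 is independent of $h$, $I$ and $L$. That theorem and (6.3) give

$$\operatorname{nnz}(L)\ge\tfrac12T\operatorname{nnz}(U)\ge cN\omega(M).$$

Decreasing $c$, we obtain (3.1). □

## 7. Conclusions and Comparisons With Earlier Results

For the nodal basis on the uniform mesh, the least fill that permits a condition bound independent of the coefficient has the following order.

| Coefficient | $d=2$ | $d=3$ | Source |
|---|---|---|---|
| scalar, elementwise constant, $p\ge1$ | $N$ | $N$ | [4], [9] |
| scalar, arbitrary, $p=1$ | $N$ | $N$ | [4], [9] |
| scalar, two-phase, $p\ge2$ | $N\log N$ | $N^{4/3}$ | Theorem 3.1 |
| tensor, elementwise constant, $p\ge1$ | $N\log N$ | $N^{4/3}$ | Theorem 3.1 |

The closest negative results known to us are of three kinds.

- The bounds in [7] and [11] concern exact elimination. Theorem 3.1 gives the same orders when an arbitrarily large, but coefficient-independent, spectral error is allowed.
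- In [1] it is shown that certain element matrices have no good diagonally dominant approximation. This excludes one way of constructing a sparse factor, whereas (3.1) applies to every factor.
- Kyng and Zhang [8] encode general linear systems in structured ones, and the use of gadgets in Section 6 is in that spirit. Their results are reductions between computational problems; the storage bound here is unconditional.

In the other direction, Schäfer, Sullivan and Owhadi [13] construct accurate Cholesky factors of nearly linear size for elliptic problems with rough coefficients. Their constants depend on the ellipticity bounds. For the bases considered here, Theorem 3.1 shows that in three dimensions some such dependence is unavoidable.

The theorem is a worst-case statement. The constant $c$ is very small, $\rho_0(M)$ has not been estimated, and the coefficients vary on the scale of the mesh or below it. There is consequently no conflict with the experiments in [2]. We have bounded condition numbers rather than actual iteration counts. The result does not cover multigrid cycles, products of many sparse factors, or changes of basis that depend on the coefficient. To be robust in either class with bounded storage per unknown, a two-level method must replace the single triangular factor of its vertex block by some other device.
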